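\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage{microtype}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{Provable construction of tensor rings from sampling\\ under exponential decay of correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time method that compresses a function of $d$ variables with exponentially decaying correlations into a tensor ring, using the entries near one typical configuration. This answers a question of Khoo, Lu and Ying. No exact low-rank representation, Markov property, injectivity or conditioning is assumed. We show that each bond of the ring has its own singular values and that, as for tensor trains, the discarded ones control the error. If the function is within $e$ of some ring of rank $r$, the method attains error $O(\sqrt{e\log(dr/\epsilon)}+\epsilon)$ with the same rank $r$ on all but $O(\log(dr/\epsilon))$ bonds. For a translation-invariant function it returns a single repeated core, with no exceptional bonds. In particular, translation-invariant gapped ground states on a ring are approximated to inverse-polynomial accuracy by one core of rank $d^{o(1)}$.
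\end{abstract}

\section{Introduction}

Let $f:[n]^d\to\mathbb{C}$ be a function, viewed as a tensor with $n^d$ entries. A \emph{tensor ring} (TR) of rank $(r_1,\dots,r_d)$ approximates it by
\begin{equation}\label{eq:TR}
\hat f(x_1,\dots,x_d)=\Tr\big(H^1[x_1]H^2[x_2]\cdots H^d[x_d]\big),\qquad H^k[x_k]\in\mathbb{C}^{r_{k-1}\times r_k},
\end{equation}
where $r_0=r_d$. The tensor train (TT) is the case $r_d=1$. The theory of trains rests on the fact that each bond divides the variables into two groups. A bond therefore has singular values, and truncating all bonds costs at most the $\ell^2$ norm of the discarded values \cite{Ose,VC}. In a ring, every unfolding of $f$ sees at least two bonds at once. This is why a ring of rank $r$ can replace a train of rank $r^2$, and also why such a ring is hard to find.

Khoo, Lu and Ying \cite{KLY} proposed to construct a TR from samples of $f$. They separate the two bonds by freezing the variables on part of the ring. Under a Markov assumption and an injectivity assumption, the frozen part is a rank-one matrix, so the ring opens into a train. They point out that quantum systems generally violate the Markov assumption, and they ask for an efficient algorithm under exponential decay of correlations. This paper gives such an algorithm, together with a counterpart of the TT truncation theorem for rings.

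\subsection{Notations}

We normalize $\|f\|=1$, where $\|\cdot\|$ is the Frobenius norm on tensors and the operator norm on operators. The trace norm is $\|\cdot\|_1$. The error of an approximation is
\[
\err(\hat f):=\min_{\alpha\in\mathbb{C}}\|f-\alpha\hat f\|\le1 .
\]
The variables are called \emph{sites} and are indexed modulo $d$. Bond $k$ joins sites $k$ and $k+1$. An \emph{arc} is a set $(j,k]=\{j+1,\dots,k\}$, and $h:=\lfloor d/2\rfloor$. A set $X$ of sites also denotes the space $(\mathbb{C}^n)^{\otimes X}$. We write $XY$ for $X\otimes Y$ and omit identity factors from operators. The unfolding of $f$ along $X$ is the matrix $f_{X;X^c}$, and $\rho_X:=f_{X;X^c}f_{X;X^c}^*$.

A \emph{state} is a positive semidefinite operator of trace one. A unit vector $\psi$ is identified with the pure state $\psi\psi^*$. The \emph{marginal} $\psi_X$ is the partial trace over all other factors, and $\psi$ is a \emph{purification} of $\psi_X$. Given unit vectors $\psi\in XY$ and $\psi'\in XY'$ with $\dim Y\le\dim Y'$, a \emph{Procrustes isometry} from $\psi$ to $\psi'$ is an isometry $U:Y\to Y'$ minimizing $\|U\psi-\psi'\|$. It is computed by one SVD. Uhlmann's theorem \cite{Uhl}, with the usual comparison of fidelity and trace norm, gives
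\begin{equation}\label{eq:uhl}
\|U\psi-\psi'\|^2\le\|\psi_X-\psi'_X\|_1 .
\end{equation}

\subsection{Previous approaches}

The methods of \cite{ENS,Zhao} factor one unfolding and reshape an index of size $r^2$ into two indices of size $r$. The reshaping is ambiguous, and the resulting ranks can be far from minimal \cite{Bat}. Alternating least squares has spurious local minima \cite{CLL}. Chen, Chen and Zhang \cite{CCZ} recover a generic ring by simultaneous diagonalization when $n\ge r^2$. In periodic DMRG, a bond is truncated by an SVD when its environment is nearly separable, and by nonconvex optimization otherwise \cite{JCD}. We know of no earlier polynomial-time method that competes with the best ring of a given rank under correlation decay alone.

Brand\~ao and Horodecki \cite{BH} proved that exponential decay of correlations implies an area law, and hence a TT approximation of polynomial rank. We use their theorem. The train does not separate the two bonds, so its rank can be the square of the TR rank. The standard conversion to a ring with identical cores multiplies the rank by a further factor $d$ \cite[Theorem 3]{PVWC}. Learning algorithms with guarantees are known for trains and trees \cite{Cra,CC}, for finitely correlated states with a lower bound on a singular value \cite{Fan}, and for preparation circuits \cite{Hua,KKR}. They do not address the optimal TR rank.

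Several ideas below come from other work. The sampling pattern and the plan of opening the ring with a vector are from \cite{KLY}. Rings of entangled pairs are the renormalization fixed points of \cite{VCLRW}. Splitting an \emph{open} chain by Uhlmann's theorem is standard; see \cite{Hua}. Kitaev \cite{Kit} treats a related factorization problem by approximate algebras, which we do not use. Localizing the swap of two copies is a familiar device for quantum cellular automata \cite{ANW}, and our random filter is a continuous version of the isolation lemma \cite{MVV}.

\subsection{Our contributions}

We fix $n$ and the constants in the decay of correlations. The algorithm may evaluate entries of $f$, and it is given one configuration $z$ drawn with probability $|f(z)|^2$. Some such starting point is necessary, because $f$ may have only one nonzero entry.

\begin{enumerate}
\item In time polynomial in $d$, $r$ and $1/\epsilon$, we compute a spectrum for every bond and a ring with prescribed ranks. Its error is at most $5\eta+\epsilon$, where $\eta^2\le10^{-4}$ is the total discarded weight (Theorem~\ref{thm:svd}).
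\item If some ring of rank $r$ has error $e$, our ring has error $O(\sqrt{e\log(dr/\epsilon)}+\epsilon)$. Its rank is $r$, except on $O(\log(dr/\epsilon))$ bonds where it is $r^2$ (Theorem~\ref{thm:opt}). If sites are grouped into blocks, rank $O(r\log r)$ on all bonds gives an error linear in $e$ (Theorem~\ref{thm:block}).
\item For translation-invariant $f$, all cores are equal and have rank $r$. A train of rank $r^2$ with error $e$ then yields such a ring with error $O(\sqrt{de}+\epsilon)$ (Corollary~\ref{cor:ti}). For gapped ground states, one core of rank $d^{o(1)}$ suffices (Corollary~\ref{cor:gap}), whereas symmetrizing a train gives $d^{1+o(1)}$.
\end{enumerate}

The number of samples is polynomial, and is larger than the $O(d)$ used in \cite{KLY}. In this access model the exponent must grow with the correlation length (Section~\ref{sec:limits}).

Section~\ref{sec:method} describes the algorithm and Section~\ref{sec:guar} its guarantees. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} concludes. The two stability arguments are in the appendices.

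\section{Proposed method}\label{sec:method}

Fix an integer $r\ge1$ and $\epsilon\in(0,1)$, and set
\begin{equation}\label{eq:par}
\ell:=\lceil C_0\log(dr/\epsilon)\rceil,\qquad D:=\lceil e^{c_0\ell}\rceil,\qquad \theta:=\frac{\epsilon^2}{10^5dr^2}.
\end{equation}
The small constant $c_0>0$ and the large constant $C_0$ are chosen in the analysis. We assume throughout that $d\ge\ell^3$. This holds for large $d$ whenever $\log(r/\epsilon)=o(d^{1/3})$.

\begin{algorithm}[H]
\caption{Ring SVD}\label{alg:main}
\begin{algorithmic}[1]
\Require Access to entries of $f$, and one sample $z\sim|f|^2$.
\Ensure Cores $H^1,\dots,H^d$.
\State Evaluate $f(\Omega_k)$ and form the local states $\hat\rho_k$ (Section~\ref{sec:sample}).
\State Compute a cut $V_k$ and a spectrum $\lambda^k$ at every bond (Section~\ref{sec:cut}).
\State Choose ranks $1\le r_k\le r^2$ and compute the cores (Section~\ref{sec:core}).
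\end{algorithmic}
\end{algorithm}

The algorithm reads at most $dn^{9\ell}$ entries. It performs $O(d)$ products, SVDs and eigendecompositions of matrices of size $n^{O(\ell)}=(dr/\epsilon)^{O(1)}$. We work in exact arithmetic.

\subsection{Constructing $\Omega_k$}\label{sec:sample}

For each $k$, let
\[
W_k:=(k-6\ell,k+\ell],\qquad
\Omega_k:=\{x\in[n]^d : x_i=z_i\text{ for all }i\notin(k-7\ell,k+2\ell]\}.
\]
The slice $f(\Omega_k)$ is nonzero because it contains $f(z)$. We normalize it and let $\hat\rho_k$ be its marginal on $W_k$. The remaining steps use only these states. If $f$ is already given as a train or ring of larger rank, one can compute $\hat\rho_k=\rho_{W_k}$ directly, and the method becomes a rounding procedure.

\subsection{Cutting the ring}\label{sec:cut}

Write $W_k=XBY$ and $Y=Y_1Y_2$, where
\[
X=(k-6\ell,k-3\ell],\quad B=(k-3\ell,k-2\ell],\quad Y_1=(k-2\ell,k],\quad Y_2=(k,k+\ell].
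\]
We look for a vector $v\in B$ whose contraction with $f$ opens the ring. For intuition, suppose that $B$ is a product of two factors, correlated with $X$ and with $Y$ respectively. Then $v$ is a matrix, and we need it to have rank one. A leading eigenvector of $\rho_B$ has rank one if the leading eigenvalue of the second factor is simple. A random filter on $Y$ makes it simple. The analysis in Appendix~\ref{app:cut} does not assume this factorization.

\begin{algorithm}[H]
\caption{Cut at bond $k$}\label{alg:cut}
\begin{algorithmic}[1]
\Require The state $\hat\rho_k$ on $XBY$.
\Ensure An isometry $V_k:(k,k+\ell]\to R_kL_k$, with $\dim R_k=n^{2\ell}$ and $\dim L_k=n^{3\ell}$.
\State Let $\Pi$ project onto $D$ leading eigenvectors of $(\hat\rho_k)_Y$. Let $G_1,\dots,G_N$, $N=D^2$, be a Frobenius-orthonormal basis of the Hermitian operators on its range.
\State Draw $g_i$ independently and uniformly from $[-\frac1{2N},\frac1{2N}]$. Set $\Gamma:=I+\sum_ig_iG_i$.
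\State Let $v$ be a leading unit eigenvector of $M:=\Tr_{XY}(\Gamma\hat\rho_k)$. Let $\varrho$ be the state on $XY$ obtained by normalizing $v^*\hat\rho_kv$.
\State Purify $\varrho_Y$ by $\chi\in Y_1Y_2E$, with $\dim E=n^{3\ell}$. Purify $\chi_{Y_1}$ by $\alpha\in Y_1R_k$, and $\chi_E$ by $\beta\in L_kE$.
\State Let $V_k:Y_2\to R_kL_k$ be a Procrustes isometry from $\chi$ to $\alpha\otimes\beta$.
\end{algorithmic}
\end{algorithm}

The space $R_k$ serves as the right end of the chain to the left of the block $(k,k+\ell]$, and $L_k$ as the left end of the chain to its right. Let $\sigma_k$ be the marginal of $V_k\hat\rho_kV_k^*$ on $R_k$. Its eigenvalues $\lambda^k_1\ge\lambda^k_2\ge\cdots$ form the \emph{spectrum of bond $k$}. They play the role of squared singular values, and we write
\[
\tau_k(s):=\sum_{a>s}\lambda_a^k .
\]

\subsection{Computing the cores}\label{sec:core}

Two bonds $j,k$ are \emph{separated} if each of the arcs $(j,k]$ and $(k,j]$ has at least $3\ell$ sites. The \emph{segment} between them is
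\[
S_{jk}:=L_j\otimes(j+\ell,k]\otimes R_k .
\]
We will show that the state of each segment is almost pure. A core is the map that lengthens a segment by one site. Neighbouring cores use the same space $R_k$, so no separate gauge fixing is needed.

\begin{algorithm}[H]
\caption{Cores}\label{alg:core}
\begin{algorithmic}[1]
\Require The states $\hat\rho_k$, the cuts $V_k$ and the ranks $r_k$.
\Ensure Cores $H^1,\dots,H^d$.
\State For each $k$, put $j=k-4\ell$. For $b\in\{k-1,k\}$, let $\hat\phi^{jb}$ be a leading unit eigenvector of the marginal of $V_jV_b\hat\rho_kV_b^*V_j^*$ on $S_{jb}$.
\State Let $A_k:R_{k-1}\to\mathbb{C}^n\otimes R_k$ be a Procrustes isometry from $\hat\phi^{j,k-1}$ to $\hat\phi^{jk}$.
\State Let $P_k$ project onto those of the first $r_k$ eigenvectors of $\sigma_k$ whose eigenvalues are at least $\theta$.
\State Let $H^k[x]$ be the transpose of the $x$-th slice of $P_kA_kP_{k-1}$ in these eigenbases, padded with zeros if necessary.
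\end{algorithmic}
\end{algorithm}

The output approximates $f$ up to a scalar. A second independent sample $z'\sim|f|^2$ fixes the scalar. Indeed, $\mathbb{E}|1-\alpha\hat f(z')/f(z')|^2\le\|f-\alpha\hat f\|^2$. So when $\err(\hat f)\le1/20$, rescaling $\hat f$ to agree with $f$ at $z'$ gives distance $O(\err(\hat f))$ with probability at least $0.99$.

\section{Guarantees for the proposed method}\label{sec:guar}

We make one assumption on $f$.

\begin{assumption}\label{ass:decay}
There are $K,\xi>0$ such that, for any disjoint sets of sites $X,Y$ with at least $t$ sites between them along the ring, and any operators $F$ on $X$ and $G$ on $Y$,
\begin{equation}\label{eq:decay}
\big|\Tr\big[(F\otimes G)(\rho_{XY}-\rho_X\otimes\rho_Y)\big]\big|\le Ke^{-t/\xi}\|F\|\|G\|.
\end{equation}
\end{assumption}

The letters $C,c$ denote positive constants depending only on $n,K,\xi$, and not on $C_0$. A quantity is \emph{negligible} if it is at most $C(dr/\epsilon)^Ce^{-c\ell}$. This property survives square roots, sums of $d^2$ terms with a common bound, and division by $\theta$. We write $\mathrm{negl}$ for such a quantity. The constant $C_0$ is chosen last, so that each of the finitely many negligible bounds below is as small a multiple of $\epsilon^2$ as required.

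We write $\approx$ when a difference is negligible, using the Frobenius norm for vectors and the trace norm for states. We write $\simeq$ for $\approx$ up to a phase. Two systems $X,Y$ are \emph{decoupled} in a state $\psi$ if $\psi_{XY}\approx\psi_X\otimes\psi_Y$. We also use the standard inequality
\begin{equation}\label{eq:gentle}
\|\psi-\Pi\psi\Pi\|_1\le2\sqrt{\Tr[(I-\Pi)\psi]}
\end{equation}
for a state $\psi$ and an orthogonal projection $\Pi$.

\begin{lemma}\label{lem:decouple}
Under Assumption~\ref{ass:decay}:
\begin{enumerate}
\item[(a)] For every arc $X$ and $s\ge1$, the eigenvalues of $\rho_X$ beyond the first $s$ sum to at most $Cs^{-c}$. In particular, $\|\rho_X\|\ge c$.
\item[(b)] Two arcs with at least $\ell$ sites between them on both sides are decoupled in $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem 1 of \cite{BH} concerns a pure state on a sufficiently long ring of qubits whose correlations are at most $2^{-t/\xi'}$ at all distances $t\ge t_0$. It states that, for $l\ge8\xi'$, the marginal on any arc is within purified distance $2^{-l/(8\xi')}$ of a state of rank at most $C(\xi',t_0)2^l$. Embedding each site into $\lceil\log_2n\rceil$ qubits gives (a).

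For (b), let $\Delta=\rho_{XY}-\rho_X\otimes\rho_Y$, and let $\Pi$ project onto the $s=\lceil e^{\ell/(4\xi)}\rceil$ leading eigenvectors of $\rho_X$ (all of them, if there are fewer). By (a) and \eqref{eq:gentle}, $\Delta\approx\Pi\Delta\Pi$. The latter has at most $s^2$ blocks acting on $Y$. By \eqref{eq:decay}, each has trace norm at most $Ke^{-\ell/\xi}$.
\end{proof}

Assumption~\ref{ass:decay} is used only through this lemma. The proof of (b) needs \eqref{eq:decay} only for arcs, and it allows an extra factor polynomial in $d$. All our results therefore also hold under this weaker decay whenever (a) is known, for example for rings of bounded rank.

The next proposition, proved in Appendix~\ref{app:cut}, replaces the rank-one property of \cite[Proposition 1]{KLY}.

\begin{proposition}\label{prop:pairs}
Outside an event of negligible probability, $\hat\rho_k\approx\rho_{W_k}$ for all $k$, and there are unit vectors $\phi^{jk}\in S_{jk}$ with the following property. For any $m\ge2$ pairwise separated bonds $k_1,\dots,k_m$ in cyclic order, with $k_0=k_m$,
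\begin{equation}\label{eq:pairs}
V_{k_1}\cdots V_{k_m}f\simeq\phi_1\otimes\cdots\otimes\phi_m,\qquad \phi_i:=\phi^{k_{i-1}k_i}.
\end{equation}
Moreover, the marginal of $\phi^{jk}$ on $R_k$ is $\approx\sigma_k$.
\end{proposition}

The factor $R_{k_i}$ of $\phi_i$ comes from the arc $(k_i,k_{i+1}]$, and its other factors come from $(k_{i-1},k_i]$. Thus $\phi_i$ is a matrix lying across bond $k_i$ alone, and its squared singular values are $\lambda^{k_i}$ up to a negligible $\ell^1$ error. All results below hold on the event of Proposition~\ref{prop:pairs}, which has probability at least $1-\epsilon$.

\begin{theorem}\label{thm:svd}
Let $f$ satisfy Assumption~\ref{ass:decay} and let $d\ge\ell^3$. With probability at least $1-\epsilon$, the following hold for Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] For separated bonds $j,k$, the squared singular values of the unfolding along $(j,k]$ agree with the sorted products $\lambda^j_a\lambda^k_b$ up to a negligible $\ell^1$ error.
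\item[(b)] For any ranks $r_k\le r^2$ such that $\eta:=\big(\sum_k\tau_k(r_k)\big)^{1/2}\le1/100$,
\[
\err(\hat f)\le5\eta+\epsilon .
\]
\end{enumerate}
\end{theorem}

Part (a) is \eqref{eq:pairs} with $m=2$. Part (b) is proved in Appendix~\ref{app:trunc}. Since $\err\le1$, it implies $\err(\hat f)\le100\eta+\epsilon$ for every value of $\eta$.

We now compare $\hat f$ with the best ring. Define
\[
e_r:=\inf\{\|f-g\| : g\text{ is a TR with all ranks at most }r\}.
\]
The competitor $g$ is arbitrary. It need not have decaying correlations, and the infimum need not be attained. We use only that its unfoldings along arcs have rank at most $r^2$.

\begin{lemma}\label{lem:kron}
Let the matrices $A,B$ have decreasing singular values $(\alpha_a)$ and $(\beta_b)$. The squared Frobenius distance from $A\otimes B$ to the matrices of rank at most $r^2$ is at least
\[
\sum_{ab>r^2}\alpha_a^2\beta_b^2\ \ge\ \Big(\sum_{a>r}\alpha_a^2\Big)\Big(\sum_{b>r}\beta_b^2\Big).
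\]
\end{lemma}

\begin{proof}
The indices of the $r^2$ largest products $\alpha_a\beta_b$ can be chosen to form a set that is closed under decreasing either index. Every pair in this set has $ab\le r^2$.
\end{proof}

\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:svd}, take $r_k=r^2$ on the $6\ell$ bonds with the largest $\tau_k(r)$, and $r_k=r$ on all others. Then, for an absolute constant $C_1$,
\[
\err(\hat f)\le C_1\sqrt{\ell\,e_r}+2\epsilon .
\]
\end{theorem}

In particular, a ring of rank $r$ with decaying correlations is recovered to accuracy $2\epsilon$ with $dnr^2+O(\ell nr^4)$ parameters. A train can need about $dnr^4$.

\begin{proof}
We may assume $e_r\le1/4$. Take a ring $g$ of rank $r$ with $\|f-g\|\le e_r+e^{-\ell}$, and pairwise separated bonds $k_1,\dots,k_m$ with $m\ge2$. We first show that, for some index $i_*$,
\begin{equation}\label{eq:class}
\sum_{i\ne i_*}\tau_{k_i}(r)\le14e_r+\mathrm{negl}.
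\end{equation}

Split the space of each $\phi_i$ as $\mathbb{C}\phi_i\oplus\phi_i^\perp$, and expand $V_{k_1}\cdots V_{k_m}g$ accordingly, as in the Efron--Stein decomposition \cite{ES}. By \eqref{eq:pairs}, the coefficient of $\bigotimes_i\phi_i$ has modulus at least $1/2$. Divide by it. Let $a_i\in\phi_i^\perp$ be the component in which only factor $i$ is in the orthogonal complement. Let $b_{ij}\in\phi_i^\perp\otimes\phi_j^\perp$ be the component in which only factors $i$ and $j$ are. Orthogonality gives
\[
\sum_i\|a_i\|^2+\sum_{i<j}\|b_{ij}\|^2\le\beta^2,\qquad\beta:=2e_r+\mathrm{negl}\le1 .
\]
Now contract with $\phi_l$ for every $l\ne i,j$. Each such $\phi_l$ lies wholly inside or wholly outside the arc $(k_i,k_j]$, so the rank of the unfolding along this arc stays at most $r^2$. The result of the contraction is
\[
(\phi_i+a_i)\otimes(\phi_j+a_j)+b_{ij}-a_i\otimes a_j .
\]
Let $t_i$ be the distance from $\phi_i+a_i$ to the matrices of rank at most $r$. Lemma~\ref{lem:kron} gives $t_it_j\le\|b_{ij}\|+\|a_i\|\|a_j\|$, so
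\[
\sum_{i<j}t_i^2t_j^2\le2\beta^2+\beta^4\le3\beta^2 .
\]
Let $i_*$ maximize $t_i$, and put $s=\sum_{i\ne i_*}t_i^2$. Then $\sum_{j\ne i}t_j^2\ge s$ for every $i$, and hence $s^2\le2\sum_{i<j}t_i^2t_j^2\le6\beta^2$. Since $\tau_{k_i}(r)\le(t_i+\|a_i\|)^2+\mathrm{negl}$, the left side of \eqref{eq:class} is at most $2s+2\beta^2+\mathrm{negl}\le7\beta+\mathrm{negl}$. This proves \eqref{eq:class}.

Divide the ring into arcs with lengths in $[3\ell,6\ell]$, and group the bonds by their position within their arc. This gives at most $6\ell$ classes of pairwise separated bonds. By \eqref{eq:class}, after one bond is removed from each class, the remaining $\tau_k(r)$ sum to at most $84\ell e_r+\mathrm{negl}$. The same bound holds if we remove the $6\ell$ largest instead.

Finally, Theorem~\ref{thm:svd}(a) and the first bound of Lemma~\ref{lem:kron} give $\tau_k(r^2)\le e_r^2+\mathrm{negl}$ for every $k$. Thus $\eta^2\le90\ell e_r+\mathrm{negl}$, and Theorem~\ref{thm:svd}(b) completes the proof.
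\end{proof}

\begin{corollary}\label{cor:ti}
Suppose in addition that $f$ is invariant under the cyclic shift, up to a phase. From the single slice $f(\Omega_1)$ one computes a core $H\in\mathbb{C}^{r\times n\times r}$ such that, with probability at least $1-\epsilon$, the function $\hat f(x)=\Tr(H[x_1]\cdots H[x_d])$ satisfies
\[
\err(\hat f)\le C_2\min\big\{\sqrt{\ell\,e_r},\ \sqrt{d\,e}\big\}+2\epsilon .
\]
Here $C_2$ is an absolute constant, and $e$ is the distance from the unfolding along $(0,h]$ to the matrices of rank at most $r^2$. In particular, $e$ is at most the error of any train of rank $r^2$.
\end{corollary}

\begin{proof}
All $\rho_{W_k}$ are translates of one another. We use translates of $\hat\rho_1$, of $V_1$, and of every choice in Algorithm~\ref{alg:core}. By symmetry, Lemmas~\ref{lem:sample} and~\ref{lem:cut} hold at all bonds once they hold at one, so the analysis is unchanged. All cores are equal, and all $\tau_k(r)$ equal one number $\tau$.

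The preceding proof gives $(d-6\ell)\tau\le84\ell e_r+\mathrm{negl}$ when $e_r\le1/4$. Theorem~\ref{thm:svd}(a) and Lemma~\ref{lem:kron} give $\tau^2\le e^2+\mathrm{negl}$. Apply Theorem~\ref{thm:svd}(b) with $\eta^2=d\tau$.
\end{proof}

A competing ring can send part of a large bond index the long way round, an operation known as rerouting (see \cite{CMS}). Truncation does not do this. If we group the sites into blocks and reroute as well, the square root and the exceptional bonds both disappear.

\begin{theorem}\label{thm:block}
In the setting of Theorem~\ref{thm:svd}, divide the ring into $m$ arcs with lengths in $[3\ell,6\ell]$, and regard $f$ as an $m$-tensor. Let $e\le e_r$ be the largest distance from an unfolding along consecutive blocks to the matrices of rank at most $r^2$. From the same samples one computes in polynomial time a ring $\hat f$ of order $m$ and rank at most $r(1+3\lceil\log_2r\rceil)$, with
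\[
\err(\hat f)\le me+\epsilon .
\]
\end{theorem}

\begin{proof}
Let $k_1,\dots,k_m$ be the ends of the blocks. Each $\phi_i$ in \eqref{eq:pairs} is computed from $\hat\rho_{k_i}$ as in Algorithm~\ref{alg:core}. Expanding the $\phi_i$ in their singular vectors writes $\bigotimes_i\phi_i$ as an orthogonal sum over tuples $(a_1,\dots,a_m)$. Keep the tuples in $[r]^m$ and in the disjoint sets
\[
\mathcal{A}_{i,t}:=\{2^tr<a_i\le2^{t+1}r,\ \ a_j\le r/2^t\text{ for all }j\ne i\},\qquad i\in[m],\quad 0\le t<\lceil\log_2r\rceil .
\]
Every discarded tuple has $a_ia_j>r^2$ for some $i\ne j$. By Theorem~\ref{thm:svd}(a) and Lemma~\ref{lem:kron}, the discarded squared norm is at most $\binom m2e^2+\mathrm{negl}$.

The sum over $[r]^m$ is a ring of rank $r$. So is the sum over $\mathcal{A}_{i,t}$. To see this, encode $a_i$ as $(b,b')\in[2^t]\times[r]$. Let bond $i$ carry $b'$, and let every other bond $j$ carry $(a_j,b)$. Each block then knows both of its singular indices.

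For fixed $t$, the sum over $i$ is a ring of rank $3r$. Attach to bond $j$ the sign of $j-i$. The sign sequences that occur are exactly those that do not start with $+$, do not end with $-$, and have only the consecutive pairs $(-,-)$, $(-,0)$, $(0,+)$, $(+,+)$. The cores can enforce these rules. Ranks add under sums, which gives the stated rank. Finally, apply the contraction $V_{k_{i-1}}^*$ within block $i$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: A ring that freezing cannot open}

Let $n=3$ and let $H[1],H[2],H[3]$ be the Pauli matrices. The resulting ring is the AKLT state \cite{AKLT}. Every product of slices is unitary, so no frozen arc is close to rank one, however long it is. The opening procedure of \cite{KLY} is therefore not justified. On the other hand, correlations between arcs decay like $3^{-t}$, and Lemma~\ref{lem:decouple}(a) holds because the unfoldings have rank at most $4$. Corollary~\ref{cor:ti} returns one core of rank $2$ with error at most $2\epsilon$.

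\subsection{Example 2: Gapped ground states}

Let $f$ be the unique ground state of a nearest-neighbour Hamiltonian on the ring, with terms of norm at most one and a spectral gap bounded below by a constant. Exponential clustering \cite{HK} gives \eqref{eq:decay} with an extra factor at most $d^2$. For any arc, we can fold the ring into a gapped open chain of local dimension at most $n^2$ in which that arc is an initial segment. Hastings' power-law bound on the tail of the Schmidt coefficients of such a chain \cite{Has} is Lemma~\ref{lem:decouple}(a). All results of Section~\ref{sec:guar} therefore apply, with constants depending on $n$ and the gap. The algorithm does not need to know the Hamiltonian.

\begin{corollary}\label{cor:gap}
If the Hamiltonian is also translation invariant, then for each fixed $a>0$ there is a ring with identical cores, rank $\exp(\tilde O(\log^{3/4}d))=d^{o(1)}$ and error $O(d^{-a})$. The method finds it in polynomial time with probability at least $1-d^{-a}$.
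\end{corollary}

\begin{proof}
By \cite{AKLV}, the ground state of a gapped open chain of length at most $d$ is within any fixed inverse power of $d$ of a train of rank $\exp(\tilde O(\log^{3/4}d))$. Applied to the folded chain, this gives $e\le d^{-2a-1}$ in Corollary~\ref{cor:ti}. Take $\epsilon=d^{-a}$.
\end{proof}

\subsection{Example 3: Two limitations}\label{sec:limits}

First, the exponent in the sample complexity must depend on $\xi$. Let $\gamma=3\epsilon\le1/10$ and $w=\lfloor\xi\log(1/\gamma)\rfloor\le d/2$. For $s\in[n]^w\setminus\{(1,\dots,1)\}$, let $f_s$ have just two nonzero entries: $\sqrt{1-\gamma^2}$ at $(1,\dots,1)$, and $\gamma$ at $(s,1,\dots,1)$. Its correlations are at most $6\gamma$ and vanish for $t\ge w$, so Assumption~\ref{ass:decay} holds with $K=6$.

The sine of the angle between two distinct $f_s$ exceeds $2\epsilon$, so an output with error $\epsilon$ identifies $s$. The sample $z$ equals $(1,\dots,1)$ with probability at least $0.99$, and each evaluation tests at most one value of $s$. Any algorithm in our access model that succeeds with probability $2/3$ therefore needs $\Omega(n^w)$ evaluations. For fixed $n$ and $\xi$, this is $\Omega(\epsilon^{-\xi\log n})$.

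Second, truncating the spectra requires exceptional bonds. Let $n=r^2$, and let $f$ be a product function except for a normalized identity matrix on two neighbouring sites. Rerouting shows that $e_r=0$. By Theorem~\ref{thm:svd}(a), the bond between those sites has $r^2$ essentially equal eigenvalues.

\section{Conclusion}\label{sec:concl}

Exponential decay of correlations is enough to give each bond of a tensor ring its own spectrum, to compute the spectra and cores from local samples, and to bound the error by the discarded weight. The resulting ranks match those of any accurate ring on all but logarithmically many bonds, and on every bond in the translation-invariant case. We have not optimized the exponents or tested the method numerically. We do not know whether a different polynomial-time method can achieve the linear error of Theorem~\ref{thm:block} without grouping sites.

\appendix

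\section{Stability of the cuts}\label{app:cut}

In this section we prove Proposition~\ref{prop:pairs}. We use two elementary facts.
\begin{itemize}
\item If the marginals of a state on at most $d$ disjoint systems are $\approx$ pure, then the state is $\approx$ the product of these pure states and a state on the remainder. This follows from \eqref{eq:gentle} and a union bound. If the original state is pure, the state on the remainder can be taken pure.
\item If two complementary systems are decoupled in a unit vector $\psi$, then $\psi$ is $\approx$ a product vector. Indeed, $\psi^*(\psi_X\otimes\psi_Y)\psi\approx1$, and $\psi_X\otimes\psi_Y$ is a mixture of product vectors.
\end{itemize}

\begin{lemma}\label{lem:sample}
Outside an event of negligible probability, $\hat\rho_k\approx\rho_{W_k}$ for all $k$.
\end{lemma}

\begin{proof}
Let $Z$ be the arc frozen in $\Omega_k$. Delete the off-diagonal blocks, with respect to the standard basis of $Z$, from $\rho_{W_kZ}-\rho_{W_k}\otimes\rho_Z$. This does not increase the trace norm, and the trace norm of the result is exactly $\mathbb{E}\|\hat\rho_k-\rho_{W_k}\|_1$. Now use Lemma~\ref{lem:decouple}(b), Markov's inequality and a union bound.
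\end{proof}

We condition on this event. Write $X\triangleleft Y$ if there is an isometry $Y\to\bar XY_0$ after which the marginal on $X\bar X$ is $\approx$ pure. This relation depends only on the marginal on $XY$.

\begin{lemma}\label{lem:purify}
\begin{enumerate}
\item[(a)] In a pure state on $XYE$, we have $X\triangleleft Y$ if and only if $X$ and $E$ are decoupled.
\item[(b)] If $XX'\triangleleft YY'$ and $XY$ is decoupled from $X'Y'$, then $X\triangleleft Y$ and $X'\triangleleft Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A nearly pure system is decoupled from every other system. Conversely, apply \eqref{eq:uhl} with a product of purifications of $X$ and of $E$ as the target.

(b) Define an isometry on $Y$ as follows. Append a purification of a fresh copy of the marginal on $X'Y'$, and apply the given isometry to $Y$ and the copy of $Y'$. By decoupling, $XY$ together with the copy has nearly the original state of $XYX'Y'$. So $X$, the copy of $X'$, and the output $\overline{XX'}$ are jointly nearly pure. The other claim is symmetric.
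\end{proof}

Fix $k$ and use the notation of Algorithm~\ref{alg:cut}. Let $Z$ be the complement of $W_k$, and let $\mathsf S$ exchange two copies of $Y$. The next lemma says that, within the window, this exchange can be imitated by acting on $B$ alone.

\begin{lemma}\label{lem:swap}
There is a unitary $U$ on $B\otimes B$ such that $U\hat\rho_k^{\otimes2}U^*\approx\mathsf S\hat\rho_k^{\otimes2}\mathsf S$.
\end{lemma}

\begin{proof}
In this proof every site is doubled. Let $\Psi=f\otimes f$ and $\Psi'=\mathsf S\Psi$. Lemma~\ref{lem:decouple}(b) holds for $\Psi$. It holds for $\Psi'$ too, because $\mathsf S$ is a product of on-site unitaries. Since $X$ and $Y$ are decoupled in $f$, we have $\Psi_{XY}\approx\Psi'_{XY}$. By \eqref{eq:uhl}, $\Psi'\approx U_0\Psi$ for a unitary $U_0$ on $BZ$. We show that $U_0$ can be replaced by a product.

Let $Q$ consist of the $\ell$ sites on each side of $B$, and $Q'$ of the $\ell$ sites on each side of $Z$. By Lemma~\ref{lem:purify}(a), $B\triangleleft Q$ and $Z\triangleleft Q'$ in $\Psi$. Hence there are isometries $T$ on $Q$ and $T'$ on $Q'$, and a unit vector $\chi_0$, with
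\[
TT'\Psi\approx\omega\otimes\omega'\otimes\chi_0,\qquad\omega\in B\bar B,\quad\omega'\in Z\bar Z .
\]
It follows that $TT'\Psi'\approx U_0(\omega\otimes\omega')\otimes\chi_0$.

The arcs $BQ$ and $ZQ'$ have $\ell$ sites between them on both sides, so they are decoupled in $\Psi'$. Therefore $U_0(\omega\otimes\omega')\approx\zeta\otimes\zeta'$ for unit vectors $\zeta\in B\bar B$ and $\zeta'\in Z\bar Z$. Since $U_0$ does not act on $\bar B$ or $\bar Z$, \eqref{eq:uhl} gives unitaries $U$ on $B$ and $U'$ on $Z$ with $U\omega\approx\zeta$ and $U'\omega'\approx\zeta'$. Thus $\Psi'\approx UU'\Psi$. Trace out $Z$ and apply Lemma~\ref{lem:sample}.
\end{proof}

\begin{lemma}\label{lem:open}
We have $q:=\Tr(v^*\hat\rho_kv)\ge c$. If $c_0$ is small enough, then outside an event of negligible probability, $X$ and $Y$ are decoupled in $\varrho$.
\end{lemma}

\begin{proof}
Let $\delta\le1$ be the negligible bound in Lemma~\ref{lem:swap}. It does not depend on $c_0$, so we can choose $c_0\le\log2$ such that $D^4\delta^{1/4}$ is negligible. For an operator $O$ on $XY$, put
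\[
\cM(O):=\Tr_{XY}(O\hat\rho_k),\qquad\varphi(O):=v^*\cM(O)v .
\]
The map $\cM$ preserves positivity. Let $M_i=\cM(G_i)$ and $m_i=\varphi(G_i)$, and let $\mu=\varphi(\Gamma)$ be the largest eigenvalue of $M$. Since $\frac12I\le\Gamma\le\frac32I$, Lemma~\ref{lem:decouple}(a) gives $\mu\ge c$ and $q\ge\frac23\mu$. Also $\|M_i\|\le1$ and $|m_i|\le2\mu$.

\emph{Step 1: the effect of the random filter.} The function $\mu(g)$ is convex and is $1$-Lipschitz in each coordinate. Put $t=\sqrt\delta$ and
\[
s_i:=\lambda_{\max}(M+tM_i)+\lambda_{\max}(M-tM_i)-2\mu\ge0 .
\]
The integral of this second difference over an interval of $g_i$ telescopes to two boundary terms, each at most $t^2$ in modulus. Hence $\mathbb{E}s_i\le2Nt^2$. Outside an event of probability $2N^2\sqrt t=2D^4\delta^{1/4}$, we have $s_i\le t^{3/2}$ for all $i$.

Since $\lambda_{\max}(M\mp tM_i)\ge\mu\mp tm_i$, it follows that $M\pm tM_i\le\mu\pm tm_i+t^{3/2}$. Put $\nu_i=m_i/\mu$, so that $M_i-\nu_iM=(M_i-m_i)+\nu_i(\mu-M)$. We obtain the operator inequalities
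\begin{equation}\label{eq:iso}
\pm(M_i-\nu_iM)\le(t^{-1}+2)(\mu-M)+\sqrt t .
\end{equation}

\emph{Step 2: the two copies.} Let $w=U^*(v\otimes v)$. For operators $F,F'$ on $X$ and $G,G'$ on $Y$ of bounded norm, Lemma~\ref{lem:swap} gives
\begin{equation}\label{eq:two}
w^*\big[\cM(F\otimes G)\otimes\cM(F'\otimes G')\big]w=\varphi(F\otimes G')\,\varphi(F'\otimes G)+O(\delta).
\end{equation}
Taking $F=F'=I$ and $G=G'=\Gamma$ yields $w^*(M\otimes M)w\ge\mu^2-O(\delta)$. As $M\otimes M\le\mu M\otimes I$, we conclude that
\begin{equation}\label{eq:top}
w^*[(\mu-M)\otimes I]w\le C\delta .
\end{equation}
Next take $F=I$, $G=G_i-\nu_i\Gamma$, $G'=I$, and any $0\le F'\le I$. Then $0\le\cM(F')\le I$. By \eqref{eq:iso} and \eqref{eq:top}, the left side of \eqref{eq:two} has modulus at most $C\delta^{1/4}$. Dividing by $q=\varphi(I)$ shows that, for $G=G_i$,
\begin{equation}\label{eq:rank1}
\big|\varphi(F'\otimes G)-\varphi(F'\otimes\Gamma)\,\varphi(I\otimes G)/\mu\big|\le C\delta^{1/4}.
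\end{equation}
The expression inside the modulus is linear in $G$ and vanishes at $G=\Gamma$. So \eqref{eq:rank1} also holds for $G=I=\Gamma-\sum_ig_iG_i$.

\emph{Step 3: decoupling.} Let $\Delta=\varrho-\varrho_X\otimes\varrho_Y$. Eliminating $\varphi(F'\otimes\Gamma)$ between the cases $G=G_i$ and $G=I$ of \eqref{eq:rank1} gives $|\Tr[(F'\otimes G_i)\Delta]|\le C\delta^{1/4}$ for all $0\le F'\le I$. Hence
\[
\|\Pi\Delta\Pi\|_1=\Big\|\sum_i\Tr_Y(G_i\Delta)\otimes G_i\Big\|_1\le CD^{5/2}\delta^{1/4},
\]
which is negligible. Finally, $\varrho_Y\le(\hat\rho_k)_Y/q$, so $\varrho_Y$ has negligible weight outside $\Pi$ by Lemma~\ref{lem:decouple}(a). By \eqref{eq:gentle}, $\Delta\approx\Pi\Delta\Pi$.
\end{proof}

\begin{lemma}\label{lem:cut}
Outside an event of negligible probability, $R_k\triangleleft(k-\ell,k]$ and $L_k\triangleleft(k+\ell,k+2\ell]$ in $V_kf$.
\end{lemma}

\begin{proof}
Let $\psi$ be the normalized contraction of $f$ with $v$. Since $q\ge c$, contraction and normalization magnify errors by a bounded factor. In particular $\psi_{XY}\approx\varrho$.

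Write $X=X_2X_1$, where $X_1$ consists of the $2\ell$ sites next to $B$. The arc $X_1BY_1$ is decoupled from $Z$ in $f$, so $X_1Y_1$ is decoupled from $Z$ in $\psi$. By Lemma~\ref{lem:purify}(a), $X_1Y_1\triangleleft X_2Y_2$ in $\psi$. Lemmas~\ref{lem:open} and~\ref{lem:purify}(b) then give $Y_1\triangleleft Y_2$ in $\psi$, and hence in $\chi$. So $Y_1$ and $E$ are decoupled in $\chi$, and $V_k\chi\approx\alpha\otimes\beta$ by \eqref{eq:uhl}.

Thus $Y_1R_k$ is nearly pure in $V_k\psi$. In particular, $(k-\ell,k]R_k$ is decoupled from $L_k(k+\ell,k+2\ell]$ in $V_k\psi$. The arc $(k-\ell,k+2\ell]$ is decoupled from $B$ in $f$, so its marginals in $\psi$ and in $f$ are $\approx$ equal. The same decoupling therefore holds in $V_kf$.

By Lemmas~\ref{lem:decouple}(b) and~\ref{lem:purify}(a), $R_kL_k\triangleleft(k-\ell,k](k+\ell,k+2\ell]$ in $V_kf$. Lemma~\ref{lem:purify}(b) gives the claim.
\end{proof}

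\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
By a union bound, we may assume that Lemma~\ref{lem:cut} holds for all $k$. Let $j,k$ be separated, and put $Q=(j+\ell,k]$ and $Q'=(k+\ell,j]$. The lemma provides isometries on four disjoint arcs. Those for $L_j$ and $R_k$ act within $Q$, and those for $L_k$ and $R_j$ act within $Q'$.

After they are applied, $V_jV_kf$ is $\approx$ a product of four pure pairs and a unit vector on what remains of $Q$ and $Q'$. Since $Q$ and $Q'$ are decoupled in $f$, this last vector is $\approx$ a product too. The isometries do not change the nonzero eigenvalues of the marginal on $S_{jk}=L_jQR_k$. So that marginal is $\approx$ a pure state $\phi^{jk}$.

In \eqref{eq:pairs} the segments partition all the factors, and the other cuts do not affect the marginal of a given segment. This proves \eqref{eq:pairs}. Finally, both $\sigma_k$ and the marginal of $\phi^{jk}$ on $R_k$ approximate the marginal of $V_kf$ on $R_k$.
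\end{proof}

\section{Stability of truncation}\label{app:trunc}

In this section we prove Theorem~\ref{thm:svd}(b). The TT argument bounds the error in a norm weighted by $\sigma_k$. The trace in \eqref{eq:TR} is unweighted, so we must also show that directions of small weight cannot survive a full turn round the ring.

For $0\le b-a\le h+1$, define maps from $R_a$ to $(a,b]\otimes R_b$ by
\[
A_{ab}:=A_b\cdots A_{a+1},\qquad\hat A_{ab}:=P_bA_bP_{b-1}\cdots P_{a+1}A_{a+1}P_a,
\]
with $A_{aa}=I$ and $\hat A_{aa}=P_a$. The first is an isometry and the second is a contraction. For a map $F:R_a\to\mathcal K\otimes R_b$, let
\[
\|F\|_a:=\big(\Tr F\sigma_aF^*\big)^{1/2},\qquad\cT[F](O):=\Tr_{\mathcal K}(FOF^*).
\]
The map $\cT[F]$ preserves positivity, and its norm with respect to $\|\cdot\|_1$ is at most $\|F\|^2$. Put $\bar\eta:=\eta+\epsilon/100\le1/50$.

\begin{lemma}\label{lem:prop}
We have $\cT[A_{ab}]\sigma_a\approx\sigma_b$. If $b-a\ge3\ell$, then $\|V_aA_{ab}-J_{ab}\|_a$ is negligible, where $J_{ab}:R_a\to R_a\otimes S_{ab}$ is the map $u\mapsto u\otimes\phi^{ab}$ multiplied by a suitable phase.
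\end{lemma}

\begin{proof}
Let $j=k-4\ell$. By Proposition~\ref{prop:pairs}, the vectors computed in Algorithm~\ref{alg:core} are $\simeq\phi^{j,k-1}$ and $\simeq\phi^{jk}$. Their marginals on $L_j(j+\ell,k-1]$ both approximate that of $V_jf$. So \eqref{eq:uhl} gives
\begin{equation}\label{eq:step}
A_k\phi^{i,k-1}\simeq\phi^{ik}
\end{equation}
for $i=j$. We claim that \eqref{eq:step} holds for every $i$ separated from $k-1$ and $k$.

Compare the marginals of $A_kV_{k-1}f$ and of $V_kf$ on $(k+\ell,k]R_k$. After $V_j$ is applied, each is $\approx$ the product of $\phi^{jk}$ with the marginal of $V_jf$ on $(k+\ell,j]R_j$. Since $V_j$ is an isometry, the two marginals were already $\approx$ equal. Applying $V_i$ instead and restricting to $S_{ik}$ proves the claim.

Now take $i=a-3\ell$. Iterating \eqref{eq:step} gives $A_{ab}\phi^{ia}\simeq\phi^{ib}$, and the first assertion follows by taking marginals on $R_b$. If $b-a\ge3\ell$, compare \eqref{eq:pairs} for the bonds $i,b$ with \eqref{eq:pairs} for the bonds $i,a,b$. This gives $V_a\phi^{ib}\simeq\phi^{ia}\otimes\phi^{ab}$, so $(V_aA_{ab}-J_{ab})\phi^{ia}\approx0$. The marginal of $\phi^{ia}$ on $R_a$ is $\approx\sigma_a$, which proves the second assertion.
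\end{proof}

\begin{lemma}\label{lem:weighted}
We have $\|A_{ab}-\hat A_{ab}\|_a\le\bar\eta$, and $\|\cT[\hat A_{ab}]\sigma_a-\sigma_b\|_1\le2\bar\eta+\mathrm{negl}$.
\end{lemma}

\begin{proof}
The two terms on the right of
\[
A_{ak}-\hat A_{ak}=(I-P_k)A_{ak}+P_kA_k(A_{a,k-1}-\hat A_{a,k-1})
\]
have orthogonal ranges. By induction and Lemma~\ref{lem:prop},
\[
\|A_{ab}-\hat A_{ab}\|_a^2\le\sum_{k=a}^b\Tr[(I-P_k)\sigma_k]+\mathrm{negl}\le\eta^2+dr^2\theta+\mathrm{negl}\le\bar\eta^2 .
\]
The second bound follows from the first and Lemma~\ref{lem:prop}.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\cT=\cT[\hat A_{0h}]$ and $\kappa=\Tr(\cT\sigma_0)\ge(1-\bar\eta)^2$. Then
\[
\cT O=\kappa^{-1}\Tr(\cT O)\,\cT\sigma_0+\mathcal{R}O,
\]
where the linear map $\mathcal{R}$ has negligible norm and rank at most $r^4$.
\end{lemma}

\begin{proof}
Put $s=3\ell$, and consider an arc $(a,b]\subset(0,h]$ with at least $2500s^2$ sites. For a unit vector $u\in R_a$, let $u_k=\hat A_{ak}u$. The losses
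\[
\|(I-P_k)A_ku_{k-1}\|^2=\|u_{k-1}\|^2-\|u_k\|^2
\]
sum to at most one. So on some subarc $(p,q]$ of length $s$ they sum to at most $1/(2500s)$. By the triangle and Cauchy--Schwarz inequalities, $\|u_q-A_{pq}u_p\|\le1/50$.

Since $\theta P_p\le\sigma_p$, Lemma~\ref{lem:prop} shows that $(V_pA_{pq}-J_{pq})P_p$ has negligible operator norm. Hence the marginal of $A_{pq}u_p$ on $R_q$ is $\approx\|u_p\|^2\sigma_q$. Applying Lemma~\ref{lem:weighted} on $(q,b]$, we get
\[
\big\|\cT[\hat A_{ab}](uu^*)-\|u_p\|^2\sigma_b\big\|_1\le\tfrac2{50}+2\bar\eta+\mathrm{negl}\le\tfrac1{10}.
\]
An operator of trace norm one is a linear combination of pure states whose coefficients have total modulus at most $2$. Its image under $\cT[\hat A_{ab}]$ is therefore within $1/5$ of the line $\mathbb{C}\sigma_b$.

Write $O\wedge O'=O\otimes O'-O'\otimes O$. Give an antisymmetric tensor the norm $\inf\sum_i\|O_i\|_1\|O_i'\|_1$, where the infimum is over its representations $\sum_iO_i\wedge O_i'$. Let two operators of trace norm one have images $\alpha\sigma_b+F$ and $\alpha'\sigma_b+F'$, with $\|F\|_1,\|F'\|_1\le1/5$. Then $|\alpha|\le6/5$, and the wedge product of the images is
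\[
F\wedge(\alpha'\sigma_b+F')+\alpha\sigma_b\wedge F' .
\]
Its norm is at most $\frac15+\frac6{25}<\frac12$. So $\cT[\hat A_{ab}]$ contracts antisymmetric tensors by a factor $1/2$.

Divide $(0,h]$ into $\nu=\lfloor h/(2500s^2)\rfloor$ such arcs. Then $\cT O\wedge\cT\sigma_0$ has norm at most $2^{-\nu}\|O\|_1$, and $2^{-\nu}$ is negligible because $d\ge\ell^3$. Taking the trace of the second factor gives
\[
\|\kappa\,\cT O-\Tr(\cT O)\,\cT\sigma_0\|_1\le2^{1-\nu}\|O\|_1 .
\]
Finally, $\mathcal R$ takes values in the operators on the range of $P_h$, a space of dimension at most $r^4$.
\end{proof}

We can now close the ring.

\begin{proof}[Proof of Theorem~\ref{thm:svd}(b)]
Let $F_1:R_0\to\mathcal K_1\otimes R_h$ and $F_2:R_h\to\mathcal K_2\otimes R_0$ have slices $F_1^x$ and $F_2^y$. Let $[F_1,F_2]\in\mathcal K_1\otimes\mathcal K_2$ be the vector with entries $\Tr(F_2^yF_1^x)$. It is bilinear in $F_1,F_2$, and its squared norm is the trace of the linear map $\cT[F_2]\cT[F_1]$. By construction and by \eqref{eq:pairs},
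\[
V_0V_h\hat f=[V_0\hat A_{0h},V_h\hat A_{hd}],\qquad
V_0V_hf\simeq\phi^{0h}\otimes\phi^{hd}\simeq[J_{0h},J_{hd}].
\]
Put $\Delta_1=V_0\hat A_{0h}-J_{0h}$ and $\Delta_2=V_h\hat A_{hd}-J_{hd}$. Both have operator norm at most $2$. By Lemmas~\ref{lem:prop} and~\ref{lem:weighted}, $\|\Delta_1\|_0$ and $\|\Delta_2\|_h$ are at most $\bar\eta+\mathrm{negl}$. The difference of the two brackets above is
\[
[\Delta_1,J_{hd}]+[V_0\hat A_{0h},\Delta_2].
\]

The first term has norm $\|\Delta_1\phi^{hd}\|\le\bar\eta+\mathrm{negl}$. The squared norm of the second is the trace of $\cT[\Delta_2]\cT$. We insert the decomposition of Lemma~\ref{lem:mix}. The contribution of $\mathcal R$ is at most $4r^4\|\mathcal R\|$ in modulus, which is negligible. The rank-one part contributes
\[
\kappa^{-1}\Tr\big(\cT\,\cT[\Delta_2]\,\cT\sigma_0\big)\le\kappa^{-1}\Tr\big(\cT[\Delta_2]\,\cT\sigma_0\big)=\kappa^{-1}\|\Delta_2\hat A_{0h}\|_0^2 .
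\]
By Lemmas~\ref{lem:prop} and~\ref{lem:weighted},
\[
\|\Delta_2\hat A_{0h}\|_0\le\|\Delta_2A_{0h}\|_0+2\bar\eta\le\|\Delta_2\|_h+2\bar\eta+\mathrm{negl}\le3\bar\eta+\mathrm{negl}.
\]
Since $V_0V_h$ is an isometry, we conclude that
\[
\err(\hat f)\le\bar\eta+\frac{3\bar\eta}{1-\bar\eta}+\mathrm{negl}\le5\eta+\epsilon .\qedhere
\]
\end{proof}

\end{document}
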